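# How Long Does Weak Coupling Keep Open-Loop and Feedback Nash Equilibria Together in Linear Quadratic Dynamic Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a dynamic game may commit to their inputs in advance or react to the state, which leads to open-loop Nash equilibria (OLNE) and feedback Nash equilibria (FBNE). The two are expected to be close when each agent's cost depends only weakly on the other agents' states. We study the horizons over which this holds in the worst case, for linear quadratic games with decoupled dynamics and positive semidefinite state costs. Let $\epsilon$ be the coupling strength, $T$ the horizon, $n$ the state dimension, and $\kappa=\min\{\lceil\log_2T\rceil,8n\}$. If $\kappa\epsilon\le1/8$, then a unique FBNE exists and its trajectory is within relative distance $4\kappa\epsilon^2$ of the OLNE trajectory, for any number of agents and without stability assumptions. For two agents and unrestricted dimensions, we find the exact asymptotics. As $\epsilon\to0$ with $\epsilon\ln T\to\tau<\pi^2/2$, the worst-case distance is $\epsilon(\tan(\tau/\pi)+o(1))$. If $\tau>\pi^2/2$, it is infinite for all small $\epsilon$, and the FBNE may fail to exist although the OLNE is unique. Hence no positive coupling strength is small enough for all dimensions and horizons.

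## I. Introduction

Dynamic games [1] describe agents who pursue separate objectives over a common horizon, and linear quadratic (LQ) games are the basic step in widely used solvers for multi-agent planning [2]. The predicted behavior depends on what the agents observe. In an *open-loop* Nash equilibrium (OLNE), they see only the initial state. In a *feedback* Nash equilibrium (FBNE), they see the current state, so each agent anticipates the others' reactions to its moves.

The two equilibria agree in special classes of games [3], [4] and can approach each other in large populations [5]. Their cost ratio has been bounded for scalar games in [6]. Weakly coupled games have long been treated by expansion in a small parameter [7].

Two quantitative comparisons are closest to this work. Chiu, Li, Bhatt and Mehr [8] express the OLNE of an LQ game through the feedback Riccati equations of an auxiliary game. They deduce a recursive upper bound on the difference between the FBNE and OLNE gains, in terms of how strongly each cost depends on the other agents' states. That bound assumes that the FBNE exists and involves its Riccati solution. Cirant, Jackson and Redaelli [9] bound the distance between the equilibrium trajectories of monotone stochastic differential games with weak interactions. Their constants and smallness threshold depend on the horizon. Over long horizons, solvability of the feedback recursion is usually assumed [10], and numerical studies show that the two recursions can behave differently [11]. This leaves a basic question: *Does weak coupling by itself keep the FBNE near the OLNE, and for how long?*

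We answer this question for the class of games in [8], which have decoupled dynamics and positive semidefinite state costs. We use a dimensionless coupling strength $\epsilon$, and measure the gap between the two trajectories relative to the OLNE cost. For any number of agents, the gap is at most $4\kappa\epsilon^2$ whenever $\kappa\epsilon\le1/8$, where $\kappa=\min\{\lceil\log_2T\rceil,8n\}$ (Theorem 1). Our main result concerns the worst gap $\Gamma(\epsilon,T)$ among two-agent games of all dimensions. As $\epsilon\to0$ and $\epsilon\ln T\to\tau$,

$$
\Gamma(\epsilon,T)=
\begin{cases}
\epsilon\,\big(\tan(\tau/\pi)+o(1)\big), & \tau<\pi^2/2,\\
\infty\ \text{ for all small }\epsilon, & \tau>\pi^2/2
\end{cases}
$$

(Theorem 2). Before the critical horizon $\exp\big((1+o(1))\pi^2/(2\epsilon)\big)$, the OLNE is always a good substitute for the FBNE. Past it, feedback play in a weakly coupled game can reproduce any fixed two-agent game with positive definite quadratic costs, however strongly coupled (Proposition 3). The extremal LQ games are time-invariant with nilpotent dynamics, and have state dimension $O(T^2)$.

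Our method treats the feedback Riccati equations as a nonlinear triangular factorization. Informally, each time scale strengthens the agents' reactions to one another, and reactions of size $p$ multiply the effective coupling by up to $1+p^2$. This gives $dp/d\ln T=(\epsilon/\pi)(1+p^2)$.

Several ingredients are classical. The extra term in the feedback first-order condition is the strategic effect of [12]. Triangular truncation has norm of order $\ln T$ [13], asymptotically $(\ln T)/\pi$ [14], and a logarithm also appears in the perturbation of Cholesky factors [15]. Our dimension bound is a time-varying analogue of bounding a system's gain by its Hankel singular values [16]. The sharp estimates use the Poisson-kernel description of bounded mean oscillation [17] and the weighted projection argument of Helson and Szegő [18].

Section II defines the games and the gap. Section III proves the bound for any number of agents, and Section IV proves the sharp upper bound for two agents. Section V constructs the extremal games.

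*Notation.* We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. The projection onto agent $i$'s coordinates is $\Pi_i$, and $\Pi_{-i}=I-\Pi_i$. A matrix with blocks $W_{ts}$ indexed by time is *causal* if it is block lower triangular, *strictly causal* if its diagonal blocks also vanish, and *anticausal* if it is block upper triangular. Its strictly causal part is $\mathcal T(W)$, and its *corners* are the submatrices $W_{\ge t,<t}$. On the unit circle, $\oint$ and $\|\cdot\|_2$ refer to normalized arc length.

## II. Preliminaries

### A. Linear Quadratic Games

An LQ game $\mathcal G=(A^i,B^i,Q^i,R^i:i\in[N])$ with horizon $T\ge2$ has dynamics and costs

$$
x^i_{t+1}=A^ix^i_t+B^iu^i_t,\qquad
C^i=\sum_{t\in[T]}\big[u_t^{i\top}R^iu^i_t+x_{t+1}^\top Q^ix_{t+1}\big],
$$

where $x_t=(x_t^1,\dots,x_t^N)\in\mathbb R^n$, $Q^i\succeq0$ and $R^i\succ0$. Let $A$ and $B$ be block diagonal with blocks $A^i$ and $B^i$, and let $\hat B^i$ be the $i$-th block column of $B$. For a trajectory $z$ of states and inputs, define the seminorm $\|z\|_C=(\sum_iC^i)^{1/2}$.

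**Definition 1 (Weak Coupling).** For $\epsilon\in(0,1)$, the game is *$\epsilon$-coupled* if

$$
\sum_i\Pi_{-i}Q^i\Pi_{-i}\preceq\epsilon^2\sum_i\Pi_iQ^i\Pi_i. \tag{1}
$$

For two agents, this means $[Q^1]_{22}\preceq\epsilon^2[Q^2]_{22}$ and $[Q^2]_{11}\preceq\epsilon^2[Q^1]_{11}$. The state costs $|x^1-\epsilon x^2|^2$ and $|x^2+\epsilon x^1|^2$ are an example.

**Remark 1.** The auxiliary game of [8] has state costs $\tilde Q^i=\Pi_iQ^i$. Suppose $[Q^i]_{ii}=I$ for all $i$. Then (1) implies $\|Q^i-\tilde Q^i\|\le\epsilon(1+\epsilon)$. Conversely, (1) holds with $\epsilon^2=(N-1)\max_i\|Q^i-\tilde Q^i\|$.

### B. Feedback Nash Equilibria

An FBNE is a profile of state feedback strategies that is a Nash equilibrium from every stage and state. Backward induction gives $Z^i_{T+1}=Q^i$ and

$$
\begin{aligned}
[P_t]_{ij}&=\mathbf 1_{i=j}R^i+\hat B^{i\top}Z^i_{t+1}\hat B^j, &
[P_tK_t]_{i,:}&=\hat B^{i\top}Z^i_{t+1}A,\\
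F_t&=A-BK_t, &
Z^i_t&=Q^i+F_t^\top Z^i_{t+1}F_t+K_t^{i\top}R^iK^i_t,
\end{aligned} \tag{2}
$$

where $K^i_t=[K_t]_{i,:}$. We call $\mathcal G$ *regular* if every $P_t$ is invertible. A regular game has the unique FBNE $u_t=-K_tx_t$ [1, Cor. 6.1], whose trajectory we denote by $z^{FB}$.

### C. Open-Loop Nash Equilibria

Fix $x_1$ and let $J^i$ be agent $i$'s cost as a function of all inputs. An OLNE is an input sequence at which each $J^i$ is minimal in agent $i$'s inputs. Let $H^i=\frac12\nabla^2J^i$. Since the dynamics are decoupled, (1) also holds with $H^i$ in place of $Q^i$.

Completing squares in each agent's own regulator problem $(A^i,B^i,[Q^i]_{ii},R^i)$ gives $\sum_i\Pi_iH^i\Pi_i=\mathcal N^\top\mathcal N$, where

$$
(\mathcal Nu)_t=\Omega_t(u_t+K^0_tx_t).
$$

Here $x$ is the response to $u$ from the zero initial state, $\Omega_t$ is invertible, and $\Omega_t,K_t^0$ are block diagonal across agents. From now on we express $J^i$ and $H^i$ in the normalized inputs $v=\mathcal Nu$.

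We may write $J^i(v)=|M^iv+h^i|^2$, so that $H^i=M^{i\top}M^i$. Normalization and weak coupling give

$$
|M^i\Pi_iv|=|\Pi_iv|,\qquad \sum_i|M^i\Pi_{-i}v|^2\le\epsilon^2|v|^2. \tag{3}
$$

With $\tilde H=\sum_i\Pi_iH^i$, it follows that

$$
\|\tilde H-I\|\le\epsilon,\qquad \|\Pi_{-i}M^{i\top}\|\le\epsilon,\qquad
(1-\epsilon)|v|\le\Big(\sum_i|M^iv|^2\Big)^{1/2}\le(1+\epsilon)|v|. \tag{4}
$$

**Lemma 1.** An $\epsilon$-coupled game has a unique OLNE, with trajectory $z^{OL}$. Let $g(v)=\frac12\sum_i\Pi_i\nabla J^i(v)$. The trajectory $z$ generated by $v$ satisfies

$$
\frac{1-\epsilon}{1+\epsilon}\,|g(v)|\le\|z-z^{OL}\|_C\le\frac{1+\epsilon}{1-\epsilon}\,|g(v)|.
$$

*Proof.* By convexity, the OLNE are the zeros of the affine map $g$, whose Jacobian $\tilde H$ is invertible. We have $g(v)=\tilde H(v-v^{OL})$ and $\|z-z^{OL}\|_C^2=\sum_i|M^i(v-v^{OL})|^2$. Now apply (4). ∎

**Definition 2 (Gap).** For a regular $\epsilon$-coupled game, $\operatorname{gap}(\mathcal G)$ is the infimum of all $\gamma\ge0$ such that $\|z^{FB}-z^{OL}\|_C\le\gamma\|z^{OL}\|_C$ for every $x_1$. We let $\Gamma(\epsilon,T)$ be the supremum of the gap over regular $\epsilon$-coupled two-agent games with horizon $T$ and arbitrary dimensions.

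## III. Sufficient Conditions for a Small FBNE-to-OLNE Gap

We first reduce both regularity and the gap to one quantity: the strength with which agents react to one another.

### A. Reaction Operators

Let $\mathcal G$ be regular and $\epsilon$-coupled. Perturb the FBNE by playing $u_t=-K_tx_t+\Omega_t^{-1}\delta_t$. Then $v=v^{FB}+G\delta$, where

$$
(G\delta)_t=\delta_t+\Omega_t(K^0_t-K_t)(x_t-x_t^{FB}).
$$

Thus $G-I$ is strictly causal. The corners of $G$ factor through the state, so they have rank at most $n$.

**Definition 3 (Reaction Operators).** Let $\mathcal D=\sum_i\Pi_iG\Pi_i$. Define $\Psi^i=\Pi_{-i}G\mathcal D^{-1}\Pi_i$ and $p=\max_i\|\Psi^i\|$.

The operator $\Psi^i$ maps a deviation of agent $i$ to the response of the other agents.

**Lemma 2.** Let $\mathcal G$ be regular and $\epsilon$-coupled.

(i) The matrix $\sum_i\Pi_iG^\top H^iG$ is anticausal, with diagonal blocks $\Omega_t^{-\top}P_t\Omega_t^{-1}$.

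(ii) There is a matrix $E$ with $\|E\|\le\epsilon+\epsilon(1+\epsilon)p$ such that $(I+E)G$ is anticausal with these same diagonal blocks.

(iii) If $\lambda:=\frac{1+\epsilon}{1-\epsilon}\epsilon p<1$, then $\operatorname{gap}(\mathcal G)\le\lambda/(1-\lambda)$.

*Proof.* Put $d_t=\Omega_t^{-1}\delta_t$. By (2), $R^iK^i_t=\hat B^{i\top}Z^i_{t+1}F_t$. Telescoping $x_t^\top(Z^i_t-Q^i)x_t$ therefore gives

$$
C^i=x_1^\top(Z^i_1-Q^i)x_1+\sum_t\Big[d_t^{i\top}R^id^i_t+d_t^\top B^\top Z^i_{t+1}Bd_t+2(\Pi_{-i}d_t)^\top B^\top Z^i_{t+1}F_tx_t\Big].
$$

Hence $\frac12\partial C^i/\partial d^i_t$ equals $[P_td_t]_i$ plus a linear function of $d_{t+1},\dots,d_T$, with no constant term. This proves (i) and shows that $\Pi_iG^\top\nabla J^i(v^{FB})=0$.

The matrix $\mathcal D^{-\top}$ is anticausal with identity diagonal blocks, and $\mathcal D^{-\top}\Pi_iG^\top=\Pi_i+\Psi^{i\top}$. Multiplying the matrix in (i) by $\mathcal D^{-\top}$ gives $(I+E)G$ with

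$$
E=\tilde H-I+\sum_i\Psi^{i\top}H^i.
$$

The vectors $\Psi^{i\top}H^iv$ are mutually orthogonal, with norms at most $p\epsilon|M^iv|$. So (4) yields (ii).

Similarly, $g(v^{FB})=-\sum_i\Psi^{i\top}M^{i\top}(M^iv^{FB}+h^i)$ has norm at most $p\epsilon\|z^{FB}\|_C$. Lemma 1 gives $\|z^{FB}-z^{OL}\|_C\le\lambda\|z^{FB}\|_C$, and (iii) follows from the triangle inequality. ∎

The next lemma turns an a priori estimate on $p$ into existence of the FBNE.

**Lemma 3.** Fix $T$, $N$, the dimensions, and numbers $0\le b'<b$ with $\epsilon(1+2b)<1$. Suppose that every regular $\epsilon$-coupled game with $p\le b$ has $p\le b'$. Then every $\epsilon$-coupled game is regular and has $p\le b'$.

*Proof.* For $s\in[0,1]$, replace $Q^i$ by $(\Pi_i+s\Pi_{-i})Q^i(\Pi_i+s\Pi_{-i})$. These games are $\epsilon$-coupled and share the same $\mathcal N$. Let $\mathcal S$ be the set of $s$ for which the game is regular with $p\le b'$. At $s=0$ the agents solve separate regulator problems, so $0\in\mathcal S$. By continuity and the hypothesis, $\mathcal S$ is open in $[0,1]$.

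Let $s\in\mathcal S$ and let $\delta$ be supported at time $t$. Then $G\delta$ vanishes before $t$, and $(I+E)G\delta$ vanishes after $t$. Consequently,

$$
\delta_t^\top\Omega_t^{-\top}P_t\Omega_t^{-1}\delta_t=(G\delta)^\top(I+E)G\delta\ge\big(1-\epsilon(1+2b)\big)|\delta_t|^2.
$$

Thus $P_t^{-1}$ is bounded uniformly on $\mathcal S$. By backward induction in (2), every limit point of $\mathcal S$ is regular, and it has $p\le b'$ by continuity. Hence $\mathcal S=[0,1]$. ∎

### B. A Bound That Does Not Depend on the Dynamics

**Lemma 4.** Every matrix $W$ with $T\times T$ blocks satisfies $\|\mathcal T(W)\|\le\lceil\log_2T\rceil\|W\|$. If its corners have rank at most $n$, then also $\|\mathcal T(W)\|\le8n\|W\|$.

*Proof.* Split time into two halves. Then $\mathcal T(W)$ is one corner plus the direct sum of two smaller truncations, and the first claim follows by induction.

For the second, take unit vectors $y,w$. By density, we may assume that all their blocks are nonzero. Divide $[0,2]$ into consecutive intervals $I_t$ of lengths $\ell_t=|y_t|^2+|w_t|^2$. Define

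$$
k(\alpha,\beta)=\frac{y_t^\top\mathcal T(W)_{ts}w_s}{\ell_t\ell_s}\quad\text{on } I_t\times I_s,
$$

and $k=0$ outside $[0,2]^2$. Then

$$
y^\top\mathcal T(W)w=\iint k=2\int_0^2\!\int_0^\infty k(\gamma+h,\gamma-h)\,dh\,d\gamma.
$$

For $\gamma\in I_t$, the inner integral is the trace of the finite-rank operator on $L^2(0,\infty)$ with kernel $k(\gamma+h,\gamma-h')$. The map $f\mapsto(w_s\ell_s^{-1}\int_{I_s}f)_s$ is a contraction on $L^2$, as is its analogue for $y$. So this operator factors through $\mathcal T(W)_{\ge t,\le t}$ by contractions.

That submatrix consists of the two pieces $W_{>t,\le t}$ and $W_{t,<t}$. Each has rank at most $n$ and norm at most $\|W\|$. The trace is therefore at most $2n\|W\|$ in absolute value, which proves the claim. ∎

**Theorem 1.** Let $\mathcal G$ be an $\epsilon$-coupled LQ game with any number of agents, and put $\kappa=\min\{\lceil\log_2T\rceil,8n\}$. If $\kappa\epsilon\le1/8$, then $\mathcal G$ is regular and

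$$
\operatorname{gap}(\mathcal G)\le4\kappa\epsilon^2.
$$

In particular, if $\epsilon\le1/(64n)$, then on every horizon a unique FBNE exists and the gap is at most $32n\epsilon^2$.

*Proof.* Suppose first that the game is regular with $p\le1/2$. Since $\epsilon\le1/8$, we have $e:=\kappa\|E\|\le\frac{25}{16}\kappa\epsilon<\frac15$.

By Lemma 2(ii), $G-I=-\mathcal T(EG)$, so the corners of $EG$ have rank at most $n$. Lemma 4 gives $\|G-I\|\le e\|G\|$, and hence $\|G-I\|\le e/(1-e)$. Since $\|\mathcal D-I\|\le\|G-I\|$,

$$
p\le\frac{\|G-I\|}{1-\|G-I\|}\le\frac e{1-2e}\le\frac83\kappa\epsilon\le\frac13.
$$

Lemma 3 removes the initial supposition. Finally, Lemma 2(iii) applies with $\lambda\le\frac{24}7\kappa\epsilon^2\le\frac3{56}$. ∎

## IV. Bounding the Gap of Two-Agent Games up to the Critical Horizon

Theorem 1 treats all time scales at once. To reach the critical horizon, we add them gradually.

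**Lemma 5.** Fix $b>0$, and let $a\to0$ with $a\ln T\to\tau<\infty$. Suppose that $X,Y$ are strictly causal with norms at most $b$, that $\|c_1\|,\|c_2\|\le a$, and that

$$
X+c_1(I-YX)\quad\text{and}\quad Y+c_2(I-XY)\quad\text{are anticausal.} \tag{5}
$$

Then $\arctan\max\{\|X\|,\|Y\|\}\le\tau/\pi+o(1)$, uniformly over such matrices and their block sizes.

*Proof.* Implied constants depend only on $b$. For a block matrix $W$, let $W(z)$ have blocks $z^{t-s}W_{ts}$. This operation respects products, and it preserves norms when $|z|=1$. The functions $X(z),Y(z)$ are polynomials of degree less than $T$ that vanish at $0$. Put $\mu(r)=\max\{\|X(r)\|,\|Y(r)\|\}$. By the maximum principle, $\mu(r)\le b$ on $[0,1]$.

Set $W=I-YX$ and $\Phi=-c_1W$. By (5), $X(z)$ is the part of $\Phi(z)$ with positive powers of $z$. Let $k_r(z)=(1-r\bar z)^{-1}$ on the unit circle. Then, for $0\le r<r'<1$,

$$
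X(r')-X(r)=\oint(k_{r'}-k_r)\Phi,\qquad k_{r'}-k_r=(r'-r)\bar z\,k_rk_{r'}. \tag{6}
$$

*Step 1: $W(z)$ is close to $W(r)$ on average.* The function $k_r(z)(X(z)-X(r))$ equals $z(X(z)-X(r))/(z-r)$, so it contains only positive powers. The function $k_r(z)(\Phi(z)-X(z)+X(r))$ contains only nonpositive powers. Their sum is $k_r\Phi$. By orthogonality, for every vector $y$,

$$
\|k_r(X(\cdot)-X(r))y\|_2\le\|k_r\Phi y\|_2\le a(1+b^2)\|k_r\|_2|y|.
$$

The same bound holds for $Y$. Since

$$
W(z)-W(r)=-Y(z)(X(z)-X(r))-(Y(z)-Y(r))X(r),
$$

we obtain

$$
\|k_r(W(\cdot)-W(r))y\|_2=O(a)\|k_r\|_2|y|. \tag{7}
$$

*Step 2: one increment.* Choose $r'$ with $1-r'=a(1-r)$, and replace $\Phi(z)$ in (6) by $-c_1(z)W(r)$. We have $\|k_r\|_2\le(1-r)^{-1/2}$. By (7) and the Cauchy–Schwarz inequality, the resulting error has norm at most

$$
(r'-r)\,O(a^2)\,\|k_r\|_2\|k_{r'}\|_2=O(a^{3/2}).
$$

For $z=e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi$,

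$$
|k_{r'}-k_r|=\frac{r'-r}{|z-r||z-r'|}\le\min\Big\{\frac1{1-r'},\ \frac1{|\sin\vartheta|},\ \frac{\pi^2(1-r)}{\vartheta^2}\Big\}.
$$

Use the first bound for $|\vartheta|\le1-r'$, the second for $1-r'\le|\vartheta|\le1-r$, and the third elsewhere. This gives $\oint|k_{r'}-k_r|\le\frac1\pi\ln\frac1a+O(1)$. Since $\|W(r)\|\le1+\mu(r)^2$, and the same argument applies to $Y$,

$$
\mu(r')\le\mu(r)+h\,(1+\mu(r)^2),\qquad h=\frac a\pi\Big(\ln\frac1a+O(1)\Big).
$$

Concavity of $\arctan$ on $[0,\infty)$ now gives $\arctan\mu(r')\le\arctan\mu(r)+h$.

*Step 3: summation.* Start from $\mu(0)=0$ and take $j=\lceil\ln T/\ln(1/a)\rceil+1$ increments. We reach $r=1-a^j\ge1-a/T$ with

$$
\arctan\mu(r)\le jh=\tau/\pi+o(1).
$$

The norms of $X(z)$ and $Y(z)$ depend only on $|z|$. The maximum principle for $z^TX(1/z)$ and $z^TY(1/z)$ thus gives $\mu(1)\le r^{-T}\mu(r)\le\mu(r)/(1-a)$. Hence $\mu(1)\le\mu(r)+ab$. ∎

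**Proposition 1.** Let $\epsilon\to0$ with $\epsilon\ln T\to\tau<\pi^2/2$. Then eventually every $\epsilon$-coupled two-agent game with horizon $T$ is regular, and

$$
\Gamma(\epsilon,T)\le\epsilon\,(\tan(\tau/\pi)+o(1)).
$$

*Proof.* Let $b=\tan(\tau/\pi)+1$, and consider a regular game with $p\le b$. Partition matrices by agent, and identify $\Psi^1=G_{21}G_{11}^{-1}$ and $\Psi^2=G_{12}G_{22}^{-1}$.

The matrix $D_i=[G^\top H^iG]_{ii}$ is symmetric, and it is anticausal by Lemma 2(i). It is therefore block diagonal in time. By (3), the singular values of $M^1\binom I{\Psi^1}$ and $M^2\binom{\Psi^2}I$ lie in $[1-\epsilon b,1+\epsilon b]$. Hence $D_i\succ0$, and the causal matrix $G_i=G_{ii}D_i^{-1/2}$ has singular values in $[(1+\epsilon b)^{-1},(1-\epsilon b)^{-1}]$. Define

$$
X=G_1^{-1}\Psi^2G_2,\qquad Y=G_2^{-1}\Psi^1G_1,\qquad V=M^1\binom{G_1}{G_2Y},\qquad c_1=V^\top M^1\binom0{G_2}.
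$$

The matrices $X,Y$ are strictly causal, and $\max\{\|X\|,\|Y\|\}=(1+O(\epsilon))p$. Also $V^\top V=I$, so (3) gives $\|c_1\|\le a:=\epsilon/(1-\epsilon b)$.

Multiply the identity

$$
\binom{G_1X}{G_2}=\binom{G_1}{G_2Y}X+\binom0{G_2}(I-YX)
$$

on the left by $V^\top M^1$. The result is

$$
D_1^{-1/2}[G^\top H^1G]_{12}D_2^{-1/2}=X+c_1(I-YX).
$$

The left side is anticausal by Lemma 2(i). Exchanging the agents gives the other half of (5).

Lemma 5, with $2b$ in place of $b$, now gives $p\le\tan(\tau/\pi)+o(1)$ uniformly. By Lemma 3, every $\epsilon$-coupled two-agent game is eventually regular and obeys this bound. Lemma 2(iii) completes the proof. ∎

## V. Games That Attain the Bounds

### A. Sequential Games

It is convenient to specify examples by their total costs. In a *sequential game*, each of two agents has an initial datum $\theta^i$ and makes moves $\xi^i_1,\dots,\xi^i_T$, observing both data and all earlier moves. These are vectors of any dimension, possibly zero. Agent $i$'s *record* is $y^i=(\theta^i,\xi^i_1,\dots,\xi^i_T)$. Its cost is a positive semidefinite quadratic form $J^i(y^1,y^2)$ that is positive definite in its own moves.

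Such a game is *$\epsilon$-coupled* if

$$
J^1(0,y^2)\le\epsilon^2J^2(0,y^2),\qquad J^2(y^1,0)\le\epsilon^2J^1(y^1,0).
$$

It is *regular* if, at every stage of backward induction, each cost is strictly convex in the agent's own move and the first-order conditions have an invertible matrix. We define the gap using $\|y\|_C^2=J^1+J^2$. Lemma 1 holds with the same proof, once each agent's own Hessian is normalized.

**Lemma 6.** For each $\epsilon$-coupled sequential game with $T$ stages, there are $\epsilon$-coupled LQ games $\mathcal G_\nu$, $\nu>0$, with horizon $T$ and nilpotent $A$, that have the following property. If the sequential game is regular, then so is $\mathcal G_\nu$ for small $\nu$. From suitable initial states, its FBNE and OLNE moves and costs converge to those of the sequential game as $\nu\to0$. Moreover, $\liminf_{\nu\to0}\operatorname{gap}(\mathcal G_\nu)$ is at least the gap of the sequential game.

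*Proof.* Let $x^i$ consist of registers $r^i_0,\dots,r^i_T$, where $r^i_k$ has the shape of $(\theta^i,\xi^i_1,\dots,\xi^i_k)$. Let $u^i$ have one component $u^i[k]$ for each move. At every time, update

$$
r^i_0\leftarrow0,\qquad r^i_k\leftarrow(r^i_{k-1},u^i[k]).
$$

Set $x^\top Q^ix=J^i(r_T^1,r_T^2)$ and $R^i=\nu I$. Then (1) holds.

Grouping the inputs $u_t[k]$ by the value of $t-k$ splits $\mathcal G_\nu$ into independent games. For $t-k=0$, we obtain the sequential game with $\nu\sum_k|\xi_k^i|^2$ added to $J^i$. For $t-k<0$, we obtain its subgames. For $t-k>0$, only control costs are incurred.

Thus, up to a permutation, $P_t$ is the direct sum of the first-order matrices of stages $k\ge t$ of this perturbed game and blocks $\nu I$. Take initial states supported on $r_0$. All the claims then follow by continuity at $\nu=0$. ∎

The following construction lets us prescribe the reactions in (5).

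**Lemma 7.** Let $w^1,w^2$ be sequences of moves of the same dimension, and let $X,Y$ be strictly causal. Define

$$
\begin{aligned}
c_1&=(X^\top-X)(I-YX)^{-1}, & e^2&=w^2-Yw^1, & \rho_1w&=w^1+c_1e^2,\\
c_2&=(Y^\top-Y)(I-XY)^{-1}, & e^1&=w^1-Xw^2, & \rho_2w&=w^2+c_2e^1.
\end{aligned}
$$

For any vectors $\eta^i$ and quadratic functions $\chi^i$, consider the costs

$$
J^1=|\rho_1w-\eta^1|^2+\chi^1(e^2),\qquad J^2=|\rho_2w-\eta^2|^2+\chi^2(e^1).
$$

Then backward induction is regular, and the FBNE path satisfies $\rho_1w=\eta^1$ and $\rho_2w=\eta^2$.

*Proof.* Substitute $w^1=\delta^1+X\delta^2$ and $w^2=\delta^2+Y\delta^1$. This translates each move by a function of earlier moves, so it does not affect backward induction. We get

$$
J^1=|\delta^1+X^\top\delta^2-\eta^1|^2+\chi^1\big((I-YX)\delta^2\big),
$$

and symmetrically for $J^2$.

Suppose that the equilibrium values of $\delta_s$ for $s>t$ do not depend on the history. Then $\delta^1_t$ enters $J^1$ only through $|\delta^1_t+(X^\top\delta^2)_t-\eta^1_t|^2$, and $(X^\top\delta^2)_t$ involves only later moves. The same holds for agent 2. So the first-order matrix is the identity, both squares vanish in equilibrium, and $\delta_t$ is again independent of the history. ∎

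The simplest instance shows that the order $\epsilon^2\log T$ in Theorem 1 is attained.

**Example 1.** Assume $\epsilon\lceil\log_2T\rceil\le1/8$. Use scalar moves, $X=0$, and $Y_{ts}=\epsilon/(\pi(t-s))$ for $t>s$. Let $\phi=T^{-1/2}(1,\dots,1)^\top$. Give agent 1 a scalar datum $\theta$, and set

$$
J^1=|w^1|^2+(\theta+\epsilon\phi^\top e^2)^2,\qquad J^2=|w^2+(Y^\top-Y)w^1|^2.
$$

Hilbert's inequality gives $\|Y^\top-Y\|\le\epsilon$, so the game is $\epsilon$-coupled. For $\theta=1$, the FBNE path is $w=0$, with total cost $1$. There $|g|=\beta/\sqrt{1+\beta^2}$, where $\beta=\epsilon|Y^\top\phi|<1/200$ and

$$
\beta\ge\epsilon\,\phi^\top Y\phi=\frac{\epsilon^2}\pi\sum_{k=2}^T\frac1k\ge\frac{\epsilon^2\ln T}{2\pi}.
$$

Lemmas 1 and 6 and Theorem 1 yield

$$
\tfrac1{10}\,\epsilon^2\ln T\le\Gamma(\epsilon,T)\le4\epsilon^2\lceil\log_2T\rceil.
$$

### B. Large Reactions from Small Couplings

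We now take scalar moves and $Y=-X$. With $c=(X^\top-X)(I+X^2)^{-1}$, the maps of Lemma 7 become

$$
\rho_1w=(I+cX)w^1+cw^2,\qquad \rho_2w=(I+cX)w^2-cw^1,\qquad e^2=w^2+Xw^1. \tag{8}
$$

We need $X$ to be large while $c$ and $cX$ remain small.

**Lemma 8.** Let $a\to0$ with $a\ln L\to\pi\sigma$, where $0<\sigma<\infty$. There are strictly causal $L\times L$ matrices $X$ and unit vectors $\phi$ such that $\|c\|\le(1+o(1))a$, $\|cX\|=o(1)$, and the following hold.

(i) If $\sigma<\pi/2$, then $|X^\top\phi|\to\tan\sigma$ and $|c\phi|=o(a)$.

(ii) If $\sigma>\pi/2$, then $|X^\top\phi|$ grows faster than every power of $1/a$.

*Proof.* Let $f$ be the Taylor polynomial of $\tan$ of order $d=\lfloor a^{-1/3}\rfloor$. It is odd, with nonnegative coefficients. Comparing coefficients in $\tan'=1+\tan^2$ gives $0\le f'\le1+f^2$ on $\mathbb R$. Let $S$ be the $L\times L$ lower shift matrix, and define

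$$
r=1-\frac1{a^4L},\qquad \zeta(z)=-\frac a\pi\log(1-rz),\qquad q=f\circ\zeta,\qquad \omega=1+q^2,\qquad X=q(S).
$$

For small $a$ we have $0<r<1$. Since $q(0)=0$, the matrix $X$ is strictly causal. On the closed unit disc, $|\operatorname{Im}\zeta|\le a/2$, $|\zeta|\le\zeta(1)$ and $|q|\le q(1)$. Moreover, $\zeta(1)\to\sigma$.

*Step 1: pointwise estimates.* For real $x$, put $\beta=(1+f(x)^2)^{1/2}$. For $|y|\le a/2$ and $k=1,2$,

$$
|f^{(k)}(x+\mathrm iy)|\le f^{(k)}(|x|+a)=O(d^k\beta). \tag{9}
$$

Indeed, for $|x|\le1$ and small $a$, the middle term is at most $\tan^{(k)}(1.1)$. For $|x|>1$, it is at most $d^k(1+a)^df(|x|)$.

Take $x=\operatorname{Re}\zeta(z)$. Taylor's formula gives

$$
q=f(x)+O(ad\beta),\qquad \omega=\beta^2(1+O(ad)),\qquad |q-\bar q|\le af'(x)+O(a^2d^2\beta).
$$

Since $ad^2\to0$, we have, uniformly on the disc, $\arg\omega=o(1)$, $|\omega|\ge1/2$, $|q|\le2|\omega|^{1/2}$, and

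$$
|q-\bar q|\le(1+o(1))\,a|\omega|,\qquad |q-\bar q|=o(1)\,|\omega|^{1/2}. \tag{10}
$$

*Step 2: operator estimates.* Let $\mathcal P$ project $L^2$ of the circle onto the powers $z^k$ with $k<L$, including negative $k$. Let $\psi$ be either of the analytic functions $\omega$ and $\omega^{1/2}$. For any $F\in L^2$, the function $\bar\psi\mathcal PF$ contains only powers below $L$, while $\psi(F-\mathcal PF)$ contains only powers at least $L$. Therefore

$$
\|\psi\mathcal PF\|_2\le\|\bar\psi\mathcal PF+\psi(F-\mathcal PF)\|_2\le\|\psi F\|_2+o(1)\|\psi\mathcal PF\|_2.
$$

Hence $\|\psi\mathcal PF\|_2\le(1+o(1))\|\psi F\|_2$.

Identify vectors in $\mathbb R^L$ with polynomials $h$ of degree less than $L$. For bounded analytic $\varphi$, we have $\varphi(S)h=\mathcal P(\varphi h)$. Also, $X^\top-X$ is a compression of multiplication by $\bar q-q$. By (10),

$$
\begin{aligned}
|ch|&\le\|(\bar q-q)\mathcal P(h/\omega)\|_2\le(1+o(1))\,a|h|,\\
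|cXh|&\le\|(\bar q-q)\mathcal P(qh/\omega)\|_2\le o(1)\|q\omega^{-1/2}h\|_2=o(1)|h|.
\end{aligned}
$$

*Step 3: an approximate eigenvector.* Let $\phi=L^{-1/2}(1,\dots,1)^\top$. As a polynomial, it satisfies $|\phi(z)|^2\le4/(L|z-1|^2)$ on the circle. Suppose that $\varphi$ has real Taylor coefficients, with $|\varphi|\le K$ and $|\varphi'|\le K/(1-r)$ on the disc. Then

$$
\|(\varphi-\varphi(1))\phi\|_2^2\le\frac{4K^2}L\oint\min\Big\{\frac4{|z-1|^2},\frac1{(1-r)^2}\Big\}=O(K^2a^4).
$$

So both $\varphi(S)\phi$ and $\varphi(S)^\top\phi$ lie within $O(Ka^2)$ of $\varphi(1)\phi$. By (9), this applies to $\varphi=q$ with $K=1+q(1)$.

If $\sigma<\pi/2$, then $q(1)\to\tan\sigma$. The estimate also applies to $\varphi=1/\omega$ with $K=O(1)$. This gives $|c\phi|=O(a^2)$ and proves (i).

For odd $k$, the $k$-th Taylor coefficient of $\tan$ is

$$
2(2/\pi)^{k+1}\sum_{j\ge0}(2j+1)^{-k-1}\ge(2/\pi)^k.
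$$

If $\sigma>\pi/2$, it follows that $q(1)\ge(2\zeta(1)/\pi)^{d-1}$ for small $a$. This proves (ii). ∎

### C. Below and Above the Critical Horizon

**Proposition 2.** If $\epsilon\to0$ and $\epsilon\ln T\to\tau<\pi^2/2$, then $\Gamma(\epsilon,T)\ge\epsilon\,(\tan(\tau/\pi)-o(1))$.

*Proof.* We may assume $\tau>0$. Fix $\alpha\in(0,1)$ and apply Lemma 8(i) with $a=\alpha\epsilon$, $L=T$ and $\sigma=\alpha\tau/\pi$. Give agent 1 a scalar datum $\theta$. Using (8), set

$$
J^1=|\rho_1w|^2+(\theta+a\phi^\top e^2)^2,\qquad J^2=|\rho_2w|^2.
$$

When only agent $i$'s record is nonzero, $J^i\ge(1-o(1))|w^i|^2$. The other agent's cost is then $|cw^1|^2$ if $i=1$, and $|cw^2|^2+a^2(\phi^\top w^2)^2$ if $i=2$. Both are at most $(1+o(1))a^2|w^i|^2$. For the second, split $w^2$ along $\phi$ and its orthogonal complement, and use $|c\phi|=o(a)$. So the game is eventually $\epsilon$-coupled.

Take $\theta=1$. By Lemma 7, the game is regular and its FBNE path is $w=0$, with total cost $1$. At this point $\frac12\nabla_{w^1}J^1=aX^\top\phi$ and $\nabla J^2=0$. Also, $\frac12\nabla^2_{w^1}J^1=I+o(1)$. Hence $|g|=a(\tan\sigma+o(1))$.

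By Lemma 1, the distance between the two trajectories is $a(\tan\sigma+o(1))$, and so the OLNE has total cost $1+o(1)$. Apply Lemma 6, and then let $\alpha\to1$. ∎

Past the critical horizon, the reactions are strong enough to turn a faint signal into a full-strength interaction.

**Proposition 3.** Fix $\tau>\pi^2/2$ and a sequential game with positive definite costs $J_0^1,J_0^2$, which need not be weakly coupled. For all small $\epsilon$, there is an $\epsilon$-coupled sequential game consisting of the same moves followed by at most $e^{\tau/\epsilon}$ further stages, with the following property. After any record $y$ of the original stages, the remaining game is regular, and its FBNE gives agent $i$ exactly the cost $J_0^i(y)$. The threshold for $\epsilon$ is uniform over compact families of such costs.

*Proof.* Choose $\alpha<1$ with $\alpha\tau>\pi^2/2$. Apply Lemma 8(ii) with $a=\alpha\epsilon$ and $L=\lfloor e^{\tau/\epsilon}\rfloor$. By (8), the map $\rho=(\rho_1,\rho_2)$ equals $I+o(1)$. Define

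$$
\ell(w)=\epsilon^2\phi^\top e^2=\epsilon^2\phi^\top(w^2+Xw^1).
$$

If $\eta_0$ is the unit vector along $X^\top\phi$, then

$$
\ell(\rho^{-1}(\eta_0,0))=(1+o(1))\,\epsilon^2|X^\top\phi|\ge\epsilon^{-2}.
$$

Rescaling $\eta_0$ gives a vector $\eta$ with $|\eta|\le\epsilon^2$ and $\ell(\rho^{-1}(\eta,0))=1$.

Let $\mathcal K_i$ index the scalar coordinates $y_k$ of agent $i$'s original record. For each $k$, append a pair $w_{(k)}=(w_{(k)}^1,w_{(k)}^2)$ of sequences of $L$ moves, with all pairs played in parallel. The owner of $y_k$ chooses $w_{(k)}^2$, and the other agent chooses $w_{(k)}^1$. Put $\hat y_k=\ell(w_{(k)})$, and define

$$
\begin{aligned}
J^1&=J_0^1(y^1,\hat y^2)+\sum_{k\in\mathcal K_2}|\rho_1w_{(k)}-y_k\eta|^2+\sum_{k\in\mathcal K_1}|\rho_2w_{(k)}|^2,\\
J^2&=J_0^2(\hat y^1,y^2)+\sum_{k\in\mathcal K_1}|\rho_1w_{(k)}-y_k\eta|^2+\sum_{k\in\mathcal K_2}|\rho_2w_{(k)}|^2.
\end{aligned}
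$$

For fixed $y$, Lemma 7 applies to the direct sum of these pairs, with the roles exchanged for $k\in\mathcal K_1$. The terms $J_0^i$ serve as the functions $\chi^i$. So the remaining game is regular, and its FBNE path is $w_{(k)}=y_k\rho^{-1}(\eta,0)$. Thus $\hat y=y$ and $J^i=J_0^i(y)$.

It remains to check the coupling. Set all of agent 2's variables to zero, and let $\bar w$ collect agent 1's added moves. If $\lambda_0>0$ is the least eigenvalue of $J_0^1$, then

$$
J^1\ge\lambda_0|y^1|^2+(1-o(1))|\bar w|^2.
$$

For $k\in\mathcal K_1$ we have $w^1_{(k)}=0$, so $\hat y_k=\epsilon^2\phi^\top w^2_{(k)}$. Therefore, for small $\epsilon$,

$$
\sqrt{J^2}\le\|c\|\,|\bar w|+O(\epsilon^2)(|y^1|+|\bar w|)\le\epsilon\sqrt{J^1}.
$$

The other inequality is symmetric. The estimates depend on the costs $J_0^i$ only through their extreme eigenvalues, which gives the uniformity. ∎

Combining Propositions 1–3 gives our main result.

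**Theorem 2.** Consider two-agent LQ games of arbitrary dimensions, as defined in Section II.

(a) Let $\epsilon\to0$ with $\epsilon\ln T\to\tau\in[0,\pi^2/2)$. Then eventually every $\epsilon$-coupled game with horizon $T$ has a unique FBNE, and

$$
\frac{\Gamma(\epsilon,T)}\epsilon\longrightarrow\tan\frac\tau\pi.
$$

(b) Let $\tau>\pi^2/2$. For all sufficiently small $\epsilon$ and every $T\ge e^{\tau/\epsilon}$, we have $\Gamma(\epsilon,T)=\infty$. More precisely, there are regular $\epsilon$-coupled games with horizon $T$ in which, from some initial state, both agents' FBNE costs exceed their OLNE costs by any prescribed factor. There is also an $\epsilon$-coupled game with horizon $T$ that has no FBNE.

*Proof.* Part (a) follows from Propositions 1 and 2.

For (b), consider the one-stage games with records $y^1=(\theta,\xi^1)$ and $y^2=\xi^2$, and positive definite costs

$$
J_0^1=\theta^2+(\theta+\xi^1+s\xi^2)^2+(\xi^2)^2,\qquad
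J_0^2=\theta^2+(\xi^1)^2+(s\xi^1+\xi^2)^2,
$$

where $s\in[0,2]$. Apply Proposition 3 to this compact family with some $\tau'\in(\pi^2/2,\tau)$, and append empty stages to reach $T$. All stages after the first are regular. For $\theta=1$, the first-stage conditions are

$$
\xi^1+s\xi^2=-1,\qquad s\xi^1+\xi^2=0. \tag{11}
$$

For $s<1$, the game is regular, with $\xi^1=-1/(1-s^2)$ and $\xi^2=s/(1-s^2)$. So both FBNE costs tend to infinity as $s\uparrow1$. By Lemma 1, the OLNE solves an invertible linear system for every $s\in[0,2]$. Its costs are therefore continuous in $s$ and bounded. Lemma 6 now gives the claims about cost ratios and $\Gamma$.

Finally, take the games $\mathcal G_\nu$ from the proof of Lemma 6. For small $\nu$, the matrices $P_2,\dots,P_T$ are invertible for all $s\in[0,2]$, so play after the first stage is uniquely determined. The first-stage conditions contain a $2\times2$ subsystem that converges to (11) as $\nu\to0$, uniformly in $s$.

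The determinant $1-s^2$ of (11) changes sign at $s=1$, so this subsystem is singular at some $s_\nu\to1$. The augmented matrix of (11) has rank two at $s=1$, and this persists for small $\nu$. Hence the first-stage conditions have no solution at $s_\nu$, and no FBNE exists. ∎

**Remark 2.** Adding uncoupled agents extends Theorem 2(b) to every $N\ge2$. Together with Theorem 1, this shows that the first horizon at which an $\epsilon$-coupled $N$-agent game can fail to be regular is $\exp(\Theta(1/\epsilon))$ as $\epsilon\to0$, with constants independent of $N$.

## VI. Conclusion

For LQ games with decoupled dynamics and positive semidefinite state costs, weak coupling controls the FBNE-to-OLNE gap through the product $\epsilon\ln T$. When this product is small, the worst gap is of order $\epsilon^2\ln T$. For two agents and $\epsilon\to0$, it follows a tangent law and becomes infinite once the product passes $\pi^2/2$. The OLNE gives no warning of this transition, since it stays unique throughout.

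Three questions remain open. We have not determined the behavior at $\tau=\pi^2/2$, or the exact critical constant for three or more agents. We also do not know the smallest state dimension that permits breakdown: our games have dimension $O(T^2)$, while Theorem 1 shows that a dimension above $1/(64\epsilon)$ is necessary.
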